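# SHARP ASYMPTOTIC ENTROPY BOUNDS FOR BEST ARM IDENTIFICATION WITH CORRELATED SAMPLING OF BOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated sampling lowers the cost of best arm identification (BAI) by running several arms on the same random seed. We determine the saving it can guarantee for $K$ arms with rewards in $[0,1]$, gaps at least $\Delta$, and an unknown joint law of entropy at most $h$ nats. We first let the error probability $\delta\to0$, and then let $K/h\to\infty$ with $h\ge1$ and $\Delta\le h/K$. When the $l$-th samples of all arms share a seed, the minimax sample complexity is
$$(1+o(1))\,\frac{h\log(K/h)}{(2\log 2)\,\Delta^2}\,\log(1/\delta).$$
When seeds may be reused in any adaptive way, and in addition $h\ge(\log K)^4$, it is
$$(1+o(1))\,\frac{2h\log\log(K/h)}{\Delta^2}\,\log(1/\delta).$$
Independent sampling needs order $K\Delta^{-2}\log(1/\delta)$ samples on the same class. The upper bounds come from an algorithm that is valid for every joint law on $[0,1]^K$ and does not know $h$. The lower bounds come from multiscale instances built out of linear codes and sparse random codes.

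## 1 INTRODUCTION

In fixed-confidence BAI, an agent must find the arm with the largest mean, with error probability at most $\delta$, from as few samples as possible. Under independent sampling the asymptotic cost is $\mathcal H^*\log(1/\delta)$ (Garivier & Kaufmann, 2016). The CORSA paper (Anonymous) lowers this cost by letting samples with the same replication index share their randomness. Its arms are Gaussian with a known common correlation $\rho$, and its complexity formula lies between $(1-\rho)\mathcal H^*$ and $\mathcal H^*$. For fixed $\rho$, the saving is therefore a constant factor.

The protocol itself makes sense for any simulator, which raises two questions. How much can it save when the dependence between arms is arbitrary and unknown? And how much more could be saved by reusing seeds in some other way?

We answer both questions for bounded rewards, in an asymptotic minimax sense, in terms of the *entropy* of one replication. This entropy can be small even when all pairwise correlations vanish. For example, a patient simulator with $N$ patient types and deterministic responses has entropy at most $\log N$, however many treatments are compared. If each of $K$ system designs responds monotonically to one random demand level, the entropy we use is at most $\log(K+1)$.

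Our contributions are as follows. All of them concern rewards in $[0,1]$ and the coefficient of $\log(1/\delta)$ as $\delta\to0$. The first two assume $h\ge1$, $K/h\to\infty$ and $\Delta\le h/K$.

- Under the CORSA protocol, the minimax coefficient is asymptotic to $h\log(K/h)/((2\log2)\Delta^2)$.
- Under arbitrary adaptive reuse of seeds, and for $h\ge(\log K)^4$, it is asymptotic to $2h\log\log(K/h)/\Delta^2$. Matching samples by replication index therefore loses an unbounded factor. Moreover, no way of reusing seeds achieves $O(h/\Delta^2)$.
- We give an algorithm that attains both constants as a tuning parameter tends to zero. Its guarantee holds on every instance with a unique best arm.

Three lines of earlier work are relevant.

**Best Arm Identification.** Our lower bounds start from the change of measure of Kaufmann et al. (2016). Our algorithm follows the explore-then-verify scheme of Karnin (2016), with a betting test in the style of Waudby-Smith & Ramdas (2024). The entropy studied here is that of the rewards. It is unrelated to the gap entropy of Aronow et al. (2026).

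**BAI with Dependent Arms.** The closest result is due to Saad et al. (2023), who also treat bounded rewards with an unknown joint law. Up to constant and logarithmic factors, their bound is
$$\sum_{a\ne1}\ \min_{b:\mu_b>\mu_a}\left\{\frac{\operatorname{Var}(Y_b-Y_a)}{(\mu_b-\mu_a)^2}+\frac1{\mu_b-\mu_a}\right\}.\tag{1}$$
Unlike ours, it holds at every $\delta$. However, it can be of order $K/\Delta^2$ when the entropy is only $\log K$ (Section 5). Other work uses prior bounds on conditional rewards (Gupta et al., 2021), an external proxy (Ma et al., 2026), or low-rank predictions (Tolochinsky et al., 2026).

**Correlated Sampling and Entropy.** Common random numbers are classical in simulation (Glasserman & Yao, 1992). Our estimator is a telescoping sum, as in multilevel Monte Carlo (Giles, 2008) and in estimation with monotone missing data (Robins et al., 1995). The idea of controlling conditional second moments by an information budget appears in Srinivas et al. (2010) and Raghavendra & Tan (2012). Our examples use the link between linear codes and limited independence (Alon et al., 1986), and the pseudorandomness of small random supports (Goldreich & Krawczyk, 1992).

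## 2 PROBLEM FORMULATION AND SAMPLE COMPLEXITY

Let $\mathcal K=\{1,\dots,K\}$. An instance is a law $P$ of a reward vector $Y\in[0,1]^K$, with means $\mu_a$. When the best arm is unique, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and write $\mathcal K'=\{2,\dots,K\}$ and $\Delta_a=\mu_1-\mu_a$. Logarithms are natural.

**Learning Problem.** The replications $Y^{(1)},Y^{(2)},\dots$ are independent with law $P$. One sample reveals one entry $Y^{(l)}_a$. Thus a seed can be replayed but not inspected. We compare two protocols.

- In the *synchronized* protocol, which is that of CORSA, the $l$-th sample of arm $a$ is $Y_a^{(l)}$.
- In the *free* protocol, the agent may request any pair $(a,l)$, chosen in the light of all earlier observations.

An algorithm takes $\delta$ as input, may randomize, stops after $\tau$ samples, and recommends an arm. It is *valid* if, for every $P$ and $\delta$, it stops and recommends a suboptimal arm with probability at most $\delta$.

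**Reward Entropy.** Let $U$ be uniform on $[0,1]^K$ and independent of $Y$, and put $B_a=\mathbb I(Y_a>U_a)$. For $A\subseteq\mathcal K$, define
$$h_P(A)=H\big((B_a)_{a\in A}\mid U\big),\qquad h(P)=h_P(\mathcal K).$$
For binary rewards, $h(P)$ is the Shannon entropy $H(Y)$. For discrete rewards, $h(P)\le H(Y)$. In all cases, including continuous rewards, $h(P)\le K\log2$.

Our instance-dependent bounds use a weighted version. Put $\beta_1=1$ and $\beta_a=(\Delta_2/\Delta_a)^2$ for $a\in\mathcal K'$, and define
$$\bar h(P)=\max\Big\{1,\ \int_0^1h_P(\{a:\beta_a>x\})\,dx\Big\}.$$
The integral equals $\sum_a\beta_aH(B_a\mid B_1,\dots,B_{a-1},U)$, which is at most $h(P)$. Each arm is thus charged only for the entropy it adds to the arms ranked above it.

**Asymptotically Optimal Sample Complexity.** Let $\mathcal P(K,h,\Delta)$ consist of the instances with $h(P)\le h$ and $\Delta_2\ge\Delta>0$. For each protocol, define
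$$\mathcal T(K,h,\Delta)=\inf_{\text{valid algorithms}}\ \sup_{P\in\mathcal P(K,h,\Delta)}\ \limsup_{\delta\to0}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}.$$
We write $\mathcal T_{\rm syn}$ and $\mathcal T_{\rm free}$ for the two values.

As a benchmark, let $Y_1=1/2+\Delta$ and let all other rewards equal one common fair bit. The entropy is $\log2$. An agent that uses a new replication for every sample cannot see the dependence. By the standard change of measure, its coefficient is at least
$$\frac{K-1}{\mathrm{kl}(1/2,1/2+\Delta)}\sim\frac{K}{2\Delta^2}\qquad(K\to\infty,\ \Delta\to0),\tag{2}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

## 3 LIMITS OF THE IMPROVEMENT

We first state the minimax result. We then construct the sampling ratios behind its upper bounds, and finally treat monotone simulators.

### 3.1 SAMPLE COMPLEXITY IN TERMS OF ENTROPY

**Theorem 1.** *Consider any sequence of triples $(K,h,\Delta)$ with $h\ge1$, $K/h\to\infty$ and $0<\Delta\le h/K$.*

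*(a) In the synchronized protocol,*
$$\mathcal T_{\rm syn}(K,h,\Delta)=(1+o(1))\,\frac{h\log(K/h)}{(2\log2)\,\Delta^2}.$$

*(b) If also $h\ge(\log K)^4$, then in the free protocol,*
$$\mathcal T_{\rm free}(K,h,\Delta)=(1+o(1))\,\frac{2h\log\log(K/h)}{\Delta^2}.$$

*Both lower bounds use only finitely supported laws with $H(Y)\le h$. They hold even for algorithms that are required to be valid only on such laws.*

Some restriction on $\Delta$ is necessary. The deterministic instance $(\Delta,0,\dots,0)$ has zero entropy, but the agent must still rule out rare rewards of $1$ on each suboptimal arm. This forces a coefficient of at least $(K-1)/\mathrm{kl}(0,\Delta)$. Theorem 3 covers all gaps, with an additive term of order $K/\Delta$.

**Technical Novelty.** Each lower bound has to make many scales expensive at once.

In (a), a replication is a codeword whose dimension is random and heavy-tailed. The agent learns little about unsampled arms until it has sampled almost as many arms as the dimension. Synchronization prevents it from spending this effort only on the informative replications.

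A free agent can do exactly that, so (b) needs a different example. There, every replication superposes sparse codewords at all scales. A scale of density $p$ costs about $p\log(1/p)$ nats for each sample it withstands. The factor $\log(1/p)$ is what turns the logarithm into an iterated logarithm.

**Comparison to Existing Results.** Relative to (2), synchronized sampling replaces the number of arms $K$ by $h\log_2(K/h)$. Free sampling replaces it by $4h\log\log(K/h)$. Neither result requires positive correlation or a parametric model. Theorem 1 does not apply to the Gaussian model of CORSA, whose rewards are unbounded and contain independent noise for each arm.

### 3.2 SAMPLING RATIOS

Let $Z$ have a law $R$ on a finite grid in $[0,1]^K$, with unique best arm $b$. In this subsection, expectations, the weights $\beta_a$, and $\bar h$ all refer to $R$.

A *plan* inspects the coordinates of $Z$ in an order $a_1=b,a_2,\dots,a_K$. It gives them unnormalized sampling ratios $\omega_1\ge\dots\ge\omega_K>0$. Both $a_k$ and $\omega_k$ may depend on the first $k-1$ values inspected. The plan is *static* if they do not.

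Let $\mathcal G_k$ be generated by the first $k$ values. For $a\ne b$, define
$$g_{a,k}=\mathbb E_R[Z_b-Z_a\mid\mathcal G_k],\qquad D_{a,k}=g_{a,k}-g_{a,k-1}.$$
Our algorithm estimates the mean of $D_{a,k}$ from a number of replications governed by $\omega_k$.

Let $H_{\rm b}$ be the binary entropy function, and define $\phi$ on $[0,1/4]$ by $\phi(p(1-p))=H_{\rm b}(p)$.

**Lemma 1.** *The function $\phi$ is increasing, and $\phi(v)\ge\max\{4v\log2,\ v\log(1/v)\}$. Every plan satisfies*
$$\sum_{k=1}^K\mathbb E_R\big[\beta_{a_k}\,\phi\big(\operatorname{Var}_R(Z_{a_k}\mid\mathcal G_{k-1})\big)\big]\le\bar h.$$

The two lower bounds on $\phi$ produce the two rates in Theorem 1.

**Theorem 2.** *Let $\gamma\in(0,1/3]$. For each row of the following table there is a plan with*
$$\sum_k\mathbb E_R[\omega_k]\le C,\qquad \beta_a\sum_k\mathbb E_R\big[D_{a,k}^2/\omega_k\big]\le V\quad\text{for all }a\ne b.$$
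*The plan for the first row is static.*

| Protocol | $C$ | $V$ |
|---|---|---|
| synchronized | $\frac1{\gamma\bar h}+\log\big(1+\frac K{\gamma\bar h}\big)$ | $\big(\gamma+\frac1{4\log2}\big)\bar h$ |
| free | $1+(1+\gamma)\bar h$ | $2+\log\log\frac K{\gamma\bar h}$ |

The static plan orders the arms greedily by weighted unexplained variance and gives them harmonic ratios. The adaptive plan repeats the greedy choice within each replication. It lowers the ratio as that replication becomes predictable.

### 3.3 MONOTONE CASE

**Proposition 1.** *Suppose $Y_a=f_a(\langle w_a,\xi\rangle)$, where $\xi$ is a random vector in $\mathbb R^d$, $1\le d\le K$, and each $f_a:\mathbb R\to[0,1]$ is monotone. Then $h(P)\le d\log(eK/d)$. For $d=1$, $h(P)\le\log(K+1)$.*

The case $d=1$ includes inverse-transform sampling from one common uniform variable, with arbitrary marginals on $[0,1]$. If the best arm is unique, Theorem 3 then gives the coefficient $O(\Delta_2^{-2}\log^2K+K/\Delta_2)$ in the synchronized protocol. The agent need not know that the simulator has this form.

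## 4 OPTIMAL ALGORITHM

### 4.1 ALGORITHM FRAMEWORK

The algorithm learns a plan from a short pilot. It then uses the plan in a test that remains valid even if the pilot is misleading. Put
$$L=\log(2/\delta),\qquad G=\lceil\log(2+L)\rceil,\qquad n_0=\lceil\sqrt L\rceil,\qquad Z_a=\lfloor GY_a\rfloor/G.$$

**Sampling Rule.** Let $R$ be the empirical law of $Z$ over $n_0$ complete replications. Let $b$ be its best arm, $\hat\Delta_a$ its gaps, and $\hat\Delta=\min_{a\neq b}\hat\Delta_a$. Take the plan and the value $\hat V$ that Theorem 2 gives for $R$ and the protocol in use. Set
$$n_k=\Big\lceil L\Big(\frac{2\hat V\omega_k}{(1-\gamma)^2\hat\Delta^2}+\frac4{\gamma\hat\Delta}\Big)\Big\rceil.\tag{3}$$
The number $n_1$ is fixed by the pilot. For $l=1,\dots,n_1$, sample $a_1,a_2,\dots$ in replication $n_0+l$, taking the $k$-th sample exactly when $l\le n_k$. For a static plan, this obeys the synchronized protocol.

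Some histories may have $R$-probability zero. On these, an adaptive plan continues in a fixed order with an unchanged ratio, and we set $g_{a,k}=0$ for $k<K$. We always set $g_{a,K}=Z_b-Z_a$. Then $n_k$ and $D_{a,k}$ are functions on the whole grid.

**Stopping and Decision Rule.** For $a\ne b$, put $\lambda_a=2L/\hat\Delta_a$ and
$$\psi_{a,l}=\sum_{k=1}^K\frac{\mathbb I(l\le n_k)}{n_k}D_{a,k},\qquad
\Gamma_a=\lambda_a\Big(\hat\Delta_a-\frac1G\Big)+\sum_{l=1}^{n_1}\log\big(1+\lambda_a\psi_{a,l}(Z^{(n_0+l)})\big).$$
These statistics use only entries that were sampled.

---

**Algorithm 1: Greedy correlated sampling**

**Input:** $\delta\in(0,1)$, $\gamma\in(0,1/3]$, and the protocol.

1. Observe $n_0$ complete replications. If $\hat\Delta<1/G$, go to Step 4.
2. Sample according to (3).
3. If $\Gamma_a\ge L$ for every $a\ne b$, return $b$.
4. Complete all partly observed replications, and then observe new complete replications. After $t$ new ones, return an arm if its mean reward on them exceeds that of every other arm by more than $2\epsilon_t$, where $\epsilon_t=\sqrt{\log(8Kt^2/\delta)/(2t)}$.

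---

**Theorem 3.** *Algorithm 1 is valid in either protocol. For every $P$ on $[0,1]^K$ with a unique best arm,*
$$\limsup_{\delta\to0}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}\le\frac{2CV}{(1-\gamma)^2\Delta_2^2}+\frac{4K}{\gamma\Delta_2},$$
*where $C$ and $V$ are the values in Theorem 2 at $\bar h=\bar h(P)$.*

## 5 NUMERICAL EXAMPLE

We evaluate the bounds on one instance; no simulation is involved. Let $K=2^{16}$ and $Y_1=1/2+\Delta$. Let the other rewards be the $K-1$ nonempty parities of $16$ fair bits. The arms are pairwise independent, and $h(P)=\bar h(P)=16\log2$. Take $\Delta\le h(P)/K$.

By the argument for (2), independent sampling has coefficient above $32000/\Delta^2$. The quantity (1) exceeds $16000/\Delta^2$. Theorem 3 with $\gamma=0.1$ gives less than $600/\Delta^2$ in the synchronized protocol. Shared seeds can thus give a large saving even when every pairwise covariance is zero.

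## 6 CONCLUSION

For bounded rewards and small gaps, in the regimes of Theorem 1, reward entropy determines the minimax value of correlated sampling, including the leading constant. Two questions remain open. We have not determined the optimal rate of the free protocol when $h<(\log K)^4$. Also, our guarantees are asymptotic in $\delta$, and the lower-order terms in the proof grow quickly with $K$. The corresponding theory at moderate confidence levels is not addressed here.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

### Upper bounds

We apply Theorem 3, whose proof does not use Theorem 1. Differentiation shows that in both protocols $CV$ is increasing in $\bar h\in[1,K]$. We may therefore replace $\bar h(P)$ by $h$, and $\Delta_2$ by $\Delta$.

Fix $\gamma$. In the synchronized protocol,
$$CV\sim\Big(\gamma+\frac1{4\log2}\Big)h\log(K/h).$$
In case (b) we have $h\to\infty$, so
$$CV\sim(1+\gamma)h\log\log(K/h).$$
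The additive term is at most $4h/(\gamma\Delta^2)$, which is negligible in both cases. Letting $\gamma\to0$ proves the upper bounds.

### Change of measure

In both constructions, a replication is a random element of a finite set, and the rewards are fixed functions of it. We let a sample reveal a function of the replication that determines the requested reward. This can only help the agent.

The samples taken from replication $l$ confine it to a subset $\mathcal C_l$ of the finite set, which we call its *cell*. Let $S_l\subseteq\mathcal K'$ be the set of suboptimal arms sampled in replication $l$.

**Lemma 2.** *Let $P$ and $Q$ have the same finite support. Suppose arm 1 is uniquely best under $P$ and suboptimal under $Q$. If an algorithm is valid on both, $\delta<1/2$, and $\mathbb E_P[\tau]<\infty$, then*
$$\mathrm{kl}(\delta,1-\delta)\le\sum_l\mathbb E_P\log\frac{P(\mathcal C_l)}{Q(\mathcal C_l)}.\tag{4}$$
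*Given the algorithm's internal randomness and all other replications, $\mathcal C_l$ is the leaf reached by a deterministic decision tree applied to replication $l$.*

*Proof.* The log-likelihood ratio of a finite transcript is $\sum_l\log(P(\mathcal C_l)/Q(\mathcal C_l))$. Its terms are uniformly bounded and at most $\tau$ of them are nonzero, so sum and expectation commute. The event of stopping and recommending arm 1 has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. Data processing gives (4).

Once everything except replication $l$ is fixed, the earlier answers from replication $l$ determine the next request to it, or that there is none. This defines the decision tree. ∎

For the rest of the proof, fix $\eta\in(0,1/10)$. All assertions hold sufficiently far along the sequence $(K,h,\Delta)$, and the constants in $O(\eta)$ are absolute. Note that $K\to\infty$ and $\Delta\to0$. We may assume $\mathbb E_P[\tau]<\infty$.

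### Lower bound in (a)

**The codes.** Put
$$s=\lceil3\log_2K\rceil,\qquad m_0=\lceil h\rceil+s,\qquad M=\lfloor\eta K\rfloor,\qquad\Lambda=\sum_{m=m_0}^M\frac1m.$$
Considering the cases $h\ge s$ and $h<s$ separately shows that $\Lambda\sim\log(K/h)$.

For each $m\in[m_0,M]$ there are vectors $v_{m,a}\in\mathbb F_2^m$, $a\in\mathcal K'$, such that for every $S\subseteq\mathcal K'$,
$$|S|\le m-s\quad\Longrightarrow\quad\#\big\{a:v_{m,a}\in\operatorname{span}(v_{m,b}:b\in S)\big\}\le2|S|.\tag{5}$$
To see this, choose the vectors independently and uniformly. A violation with $|S|=k$ needs $k+1$ arms outside $S$ whose vectors lie in the span. This has probability at most $K^{2k+1}2^{-s(k+1)}\le K^{-k-2}$, and the sum over $k\ge0$ is less than one. Taking $S=\emptyset$ in (5) shows that no vector is zero.

**The instance.** Put
$$c=\frac{(1-\eta)h}{\Lambda\log2},\qquad\pi_m=\frac c{m^2}.$$
Then $q:=\sum_m\pi_m\le c/h\to0$. Draw a type $T$, equal to $m$ with probability $\pi_m$ and to $0$ otherwise.

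- If $T=0$, set $Y_a=1/2$ for all $a\in\mathcal K'$.
- If $T=m$, draw $z$ uniformly from $\mathbb F_2^m$ and set $Y_a=\langle v_{m,a},z\rangle\in\{0,1\}$.

Always set $Y_1=1/2+\Delta$. Call this law $P$. All its gaps equal $\Delta$.

We have $(\log2)\mathbb E[T]=(1-\eta)h$. A law on the positive integers with mean $x$ has entropy at most $\log(ex)$, so
$$H(T)\le H_{\rm b}(q)+q\log(2eh/q)=o(h).$$
Hence $H(Y)\le H(T)+(\log2)\mathbb E[T]\le h$. This bound holds for any conditional law of $z$.

**The alternatives.** Let
$$\theta=\frac{2(1+\eta)\Delta}{c\Lambda},\qquad r_m=\theta m.$$
Since $\Delta\le h/K$, we have $r_m\le2\eta$. Under $Q_a$, the type has the same law, and given $T=m$ the vector $z$ has density $1+r_m(2Y_a-1)$ with respect to the uniform law. The mean of arm $a$ becomes
$$\frac12+\frac12\sum_m\pi_mr_m=\frac12+(1+\eta)\Delta,$$
so arm 1 is suboptimal.

**The information.** Let each sample also reveal the type of its replication. A cell of type $0$ has the same probability under $P$ and $Q_a$.

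Consider a cell of type $m$. If $v_{m,a}$ lies outside the span of the sampled vectors, then $Y_a$ is balanced on the cell and the likelihood ratio is one. Otherwise the ratio $Q_a/P$ equals $1+r_m(2Y_a-1)$. At the step when $v_{m,a}$ enters the span, $Y_a$ is a fair bit under $P$ given the type and the past. The expected contribution of that step to (4) is therefore
$$\kappa_m=-\tfrac12\log(1-r_m^2),\qquad\text{and}\qquad\pi_m\kappa_m\le(1+O(\eta))\,c\theta^2/2.$$
Averaging (4) over $a\in\mathcal K'$ and using (5) gives
$$\mathrm{kl}(\delta,1-\delta)\le\sum_m\kappa_m\,\mathbb E\sum_{l:T^{(l)}=m}\Big(\mathbb I(|S_l|\ge m-s)+\frac{2|S_l|}{K-1}\Big).\tag{6}$$

Let $N_{(1)}\ge\dots\ge N_{(K-1)}$ be the final sample counts of the suboptimal arms. In the synchronized protocol, $|S_l|\ge k$ exactly when $l\le N_{(k)}$.

Let $A_m(t)$ count the replications of type $m$ among the first $t$, and put
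$$R_m=\sup_{t\ge0}\big(A_m(t)-(1+\eta)\pi_mt\big).$$
This is the supremum of a random walk with bounded steps and negative drift. It has finite mean and does not depend on $\delta$. The inner sum in (6) equals
$$A_m(N_{(m-s)})+\frac2{K-1}\sum_kA_m(N_{(k)})\ \le\ (1+\eta)\pi_m\Big(N_{(m-s)}+\frac{2\tau}{K-1}\Big)+3R_m.$$
Now $\sum_mN_{(m-s)}\le\tau$, and there are at most $\eta K$ nonzero types. Therefore
$$\mathrm{kl}(\delta,1-\delta)\le(1+O(\eta))\frac{c\theta^2}2\,\mathbb E[\tau]+3\sum_m\kappa_m\mathbb E[R_m].$$
The last term does not depend on $\delta$, so
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge(1-O(\eta))\frac2{c\theta^2}=(1-O(\eta))\frac{h\Lambda}{(2\log2)\Delta^2}.$$
Since $\eta$ is arbitrary, (a) follows.

### Lower bound in (b)

A *pattern* assigns bits to a subset of $\mathcal K'$. Call it $(p,m)$*-short* if it fixes at most $m/p+2$ bits, of which at most $(1+\eta)m+2$ are ones.

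**Lemma 3.** *Suppose $K\ge4$, $\log(1/p)\ge4/\eta$ and $m\ge\max\{8/\eta,\log K\}$. There is a law $\nu$ on $\{0,1\}^{\mathcal K'}$, supported on at most $p^{-(1+4\eta)m}$ points, with the following property. The $\nu$-probability of every short pattern is within a factor $1\pm1/K$ of its probability under independent Bernoulli$(p)$ bits.*

*Proof.* Since $1-p\ge e^{-2p}$, a short pattern has product probability at least
$$p^{(1+\eta)m+2}e^{-2m-2}\ge p^{(1+2\eta)m}.$$
Let $\nu$ be the empirical law of $\lceil p^{-(1+3\eta)m}\rceil$ independent draws from the product law. Each short pattern has expected count at least $p^{-\eta m}\ge K^4$. By Chernoff's inequality, its count misses the required range with probability at most $2e^{-K^2/3}$. There are at most $3^K$ patterns, and $2\cdot3^Ke^{-K^2/3}<1$. ∎

**The scales.** Put $\alpha=1+\eta$ and $p_j=\alpha^{-j}$. Choose $j_0$, depending only on $\eta$, so large that
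$$\log\frac1{p_{j_0}}\ge\frac4\eta,\qquad2\sum_{j\ge j_0}p_j\le\eta,\qquad\frac1{\alpha(1-1/j_0)^2}\le1-\frac\eta{1+2\eta}.$$
For $j_0\le j\le J:=\lfloor\log(K/h)/(2\log\alpha)\rfloor$, define
$$\Lambda=\sum_{j=j_0}^J\frac1j\sim\log\log(K/h),\qquad m_j=\frac h{(1+4\eta)j^2\Lambda\log\alpha},\qquad c_j=\frac{m_j}{p_j}.$$
We need three facts about these parameters. First, $h\ge(\log K)^4$ gives $\min_jm_j/\log K\to\infty$. Second, $1/p_J\le\sqrt{K/h}$ gives $c_J=o(K)$. Third, $c_{j-1}/c_j\le1-\eta/(1+2\eta)$, so
$$\sum_{j:\,c_j\le t}c_j\le\frac{1+2\eta}\eta\,t\qquad\text{for all }t\ge0.\tag{7}$$

**The instance.** Let $\nu_j$ be the law that Lemma 3 gives for $(p_j,m_j)$. Draw $(X_{a,j})_{a\in\mathcal K'}\sim\nu_j$, independently over $j$. Put $W_a=\max_jX_{a,j}$ and $q_a=\mathbb E[W_a]$, so that $q_a\le\eta$. Define the law $P$ by
$$Y_1=\eta+\Delta,\qquad Y_a=\eta+(1-\eta)(W_a-q_a)\quad(a\in\mathcal K').$$
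The rewards lie in $[0,1]$, and all gaps equal $\Delta$. The logarithm of the support size is at most $\sum_j(1+4\eta)m_j\,j\log\alpha=h$.

**The alternatives.** Put
$$p_{a,j}=P(X_{a,j}=1)=(1\pm1/K)\,p_j,\qquad u_j=\frac{(1+4\eta)\Delta}{j\Lambda}\le\eta.$$
Under $Q_a$ the scales remain independent, and $\nu_j$ is reweighted by the positive density $1+u_j(X_{a,j}/p_{a,j}-1)$. The support and the reward functions are unchanged, so again $H(Y)\le h$.

This reweighting multiplies the probability of $X_{a,j}=0$ by $1-u_j$. The mean of arm $a$ therefore rises by
$$(1-\eta)(1-q_a)\Big(1-\prod_j(1-u_j)\Big)\ge(1-\eta)^2\big(1-e^{-(1+4\eta)\Delta}\big)>\Delta.$$
The last step uses $\Delta\to0$ and $(1-\eta)^2(1+4\eta)>1$. Hence arm 1 is suboptimal under $Q_a$.

**The information in one replication.** Let a sample of an arm $b\in\mathcal K'$ reveal $X_{b,j}$ for all $j$. Repeated samples and samples of arm 1 carry no information, and we ignore them.

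Fix a deterministic decision tree that samples a nonempty random set $S\subseteq\mathcal K'$. Let $\mathcal C$ be its leaf, and put $M_{a,j}=P(X_{a,j}=1\mid\mathcal C)$. A leaf is a product of patterns, one for each scale. Therefore
$$\frac{Q_a(\mathcal C)}{P(\mathcal C)}=\prod_j(1+x_j),\qquad x_j=u_j\Big(\frac{M_{a,j}}{p_{a,j}}-1\Big).$$
Here $x_j\ge-\eta$ and $\mathbb E_P[x_j]=0$. Differentiation verifies that, for any $\eta\in(0,1)$,
$$\log(1+x)\ge x-\frac{x^2}{2(1-\eta)}\qquad(x\ge-\eta).\tag{8}$$
It follows that
$$\mathbb E_P\log\frac{P(\mathcal C)}{Q_a(\mathcal C)}\le\frac{1+O(\eta)}2\sum_j\frac{u_j^2}{p_j^2}\operatorname{Var}(M_{a,j}).\tag{9}$$

To bound the variance, fix $a$ and $j$. Halt the tree at the first node where one of the following holds:

1. the node is a leaf;
2. the next request is arm $a$;
3. at least $c_j$ arms have been sampled;
4. at least $(1+\eta)m_j$ ones have been seen at scale $j$.

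At the halting node, the pattern at scale $j$ does not involve $a$. It is short, and it remains short after adding $X_{a,j}=1$. By Lemma 3 and the independence of the scales, the conditional probability $\tilde M$ of $X_{a,j}=1$ at this node satisfies $|\tilde M-p_j|\le3p_j/K$.

Condition 4 occurs with probability at most $2K^{-2}$. Indeed, if $\nu_j$ were the product law, the bits seen at scale $j$ would be independent Bernoulli$(p_j)$ variables, and at most $\lceil c_j\rceil$ of them would be seen. Chernoff's inequality would bound the probability by $e^{-\eta^2m_j/12}\le K^{-2}$. Passing to $\nu_j$ multiplies the probability of each halting node by at most $1+1/K$.

Given the halting node, $M_{a,j}$ has variance zero if that node is a leaf, and variance at most $\tilde M$ otherwise. Also $\operatorname{Var}(\tilde M)\le9p_j^2/K^2$. The law of total variance gives
$$\operatorname{Var}(M_{a,j})\le(1+3/K)\,p_j\big[P(|S|\ge c_j)+P(a\in S)+11K^{-2}\big].\tag{10}$$

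The quantity
$$\kappa:=\frac{u_j^2}{m_j}=\frac{(1+4\eta)^3\Delta^2\log\alpha}{h\Lambda}$$
does not depend on $j$, and $u_j^2/p_j=\kappa c_j$. Insert (10) into (9) and average over $a$. Since $11K^{-2}\le\mathbb E|S|/(K-1)$, we obtain
$$\begin{aligned}
\frac1{K-1}\sum_a\mathbb E_P\log\frac{P(\mathcal C)}{Q_a(\mathcal C)}
&\le(1+O(\eta))\frac\kappa2\Big[\mathbb E\sum_{j:\,c_j\le|S|}c_j+\frac{2\,\mathbb E|S|}{K-1}\sum_jc_j\Big]\\
&\le(1+O(\eta))\frac{\Delta^2}{2h\Lambda}\,\mathbb E|S|.
\end{aligned}$$
The second line uses (7), $c_J=o(K)$, and $\log\alpha\le\eta$. The resulting inequality also holds for the tree that takes no sample.

**Summing over replications.** By Lemma 2, this inequality applies to each replication, conditionally on the others and on the internal randomness. Averaging (4) over $a$ and using $\sum_l|S_l|\le\tau$ yields
$$\mathbb E_P[\tau]\ge(1-O(\eta))\frac{2h\Lambda}{\Delta^2}\,\mathrm{kl}(\delta,1-\delta).$$
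Since $\eta$ is arbitrary, (b) follows. ∎

## A.2 PROOF OF LEMMA 1

Write $p=(1-\tanh z)/2$ with $z>0$. Then $v=p(1-p)=1/(4\cosh^2z)$ decreases in $z$. With $\sigma=\sqrt v$,
$$\phi'(v)=\frac{2z}{\tanh z},\qquad\frac d{d\sigma}\phi(\sigma^2)=\frac{2z}{\sinh z}.$$
The first expression increases in $z$ and the second decreases. Hence $\phi$ is increasing and concave, while $\sigma\mapsto\phi(\sigma^2)$ is increasing and convex. The latter convexity is also used by Wootters (1998).

Concavity and $\phi(1/4)=\log2$ give $\phi(v)\ge4v\log2$. Moreover,
$$H_{\rm b}(p)\ge-p(1-p)\big(\log p+\log(1-p)\big)=v\log(1/v).$$

Let $X$ take values in $[0,1]$, and put $p_x=\mathbb P(X>x)$. Since $X=\int_0^1\mathbb I(X>x)\,dx$, Minkowski's inequality gives $\sqrt{\operatorname{Var}X}\le\int_0^1\sqrt{p_x(1-p_x)}\,dx$. Jensen's inequality then gives
$$\phi(\operatorname{Var}X)\le\int_0^1H_{\rm b}(p_x)\,dx.\tag{11}$$

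Now fix $A\subseteq\mathcal K$, and let $B_A=(\mathbb I(Z_a>U_a))_{a\in A}$. By the chain rule,
$$h_R(A)\ge\sum_kI(B_A;Z_{a_k}\mid\mathcal G_{k-1},U).$$
Consider an atom of $\mathcal G_{k-1}$ on which $a_k\in A$. Given $U$, the bit $B_{a_k}$ is a function of $B_A$, and also a function of $Z_{a_k}$. The mutual information on this atom is therefore at least the entropy of that bit given $U$. By (11), this is at least $\phi(\operatorname{Var}_R(Z_{a_k}\mid\mathcal G_{k-1}))$. Thus
$$h_R(A)\ge\sum_k\mathbb E_R\big[\mathbb I(a_k\in A)\,\phi(\operatorname{Var}_R(Z_{a_k}\mid\mathcal G_{k-1}))\big].$$
Take $A=\{a:\beta_a>x\}$ and integrate over $x\in[0,1]$. ∎

## A.3 PROOF OF THEOREM 2

Put $s_{a,k}=\operatorname{Var}_R(Z_b-Z_a\mid\mathcal G_k)$. Then $s_{a,0}\le1$ and $s_{a,K}=0$. Because $a_1=b$, we have $s_{a,k}=\operatorname{Var}_R(Z_a\mid\mathcal G_k)$ for $k\ge1$. This vanishes once $a$ has been inspected.

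The ratio $\omega_k$ is $\mathcal G_{k-1}$-measurable, so $\mathbb E_R[D_{a,k}^2/\omega_k]=\mathbb E_R[(s_{a,k-1}-s_{a,k})/\omega_k]$. Summation by parts gives
$$\beta_a\sum_k\mathbb E_R\frac{D_{a,k}^2}{\omega_k}\le\frac1{\omega_1}+\mathbb E_R\sum_{k=2}^K\beta_as_{a,k-1}\Big(\frac1{\omega_k}-\frac1{\omega_{k-1}}\Big).\tag{12}$$

**Static plan.** For $k\ge2$, let $a_k$ maximize $\beta_a\mathbb E_R[s_{a,k-1}]$ over the uninspected arms, and call the maximum $v_k$. Lemma 1 gives $\sum_{k\ge2}v_k\le\bar h/(4\log2)$.

Take $\omega_k=1/(k-1+\gamma\bar h)$. The right side of (12) is then at most $\gamma\bar h+\sum_{k\ge2}v_k\le V$. Comparison with an integral gives $\sum_k\omega_k\le C$.

**Adaptive plan.** For $k\ge2$, let $a_k$ maximize $\beta_a\phi(s_{a,k-1})$ over the uninspected arms, and call the maximum $e_k$. Put
$$\theta=\gamma\bar h/K\le1/3,\qquad\omega_1=1,\qquad\omega_k=\max\{\theta,\min(\omega_{k-1},e_k)\}.$$
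Since $\omega_k\le\theta+e_k$, Lemma 1 gives $\sum_k\mathbb E_R[\omega_k]\le1+K\theta+\bar h=C$.

Let $f(x)=\max\{v\in[0,1/4]:\phi(v)\le x\}$, a nondecreasing function. If $\omega_k<\omega_{k-1}$, then $e_k\le\omega_k$, and hence $s_{a,k-1}\le f(\omega_k/\beta_a)$. So the sum on the right of (12) is, on every path, at most
$$\int_\theta^1\beta_af(u/\beta_a)\frac{du}{u^2}\le\int_\theta^\infty\frac{f(x)}{x^2}\,dx.$$
If $\phi(v)\le x<1$, then Lemma 1 gives $v\le x$, and so $v\log(1/x)\le v\log(1/v)\le x$. Thus $f(x)\le x/\log(1/x)$ for $x<1$. The last integral is therefore at most
$$\int_\theta^{1/e}\frac{dx}{x\log(1/x)}+\int_{1/e}^\infty\frac{dx}{4x^2}\le\log\log\frac1\theta+1.$$
Adding $1/\omega_1=1$ gives $V$. ∎

## A.4 PROOF OF PROPOSITION 1

Fix $U$. Each bit $B_a$ is either constant or the indicator of an open or closed half-space of values of $\xi$. Choose one value of $\xi$ for each attainable vector $B$. Shift the bounding hyperplanes slightly, so that no chosen point lies on one and no chosen point changes its vector $B$.

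The chosen points now lie in distinct regions of an arrangement of at most $K$ hyperplanes. Their number is at most $\sum_{i\le d}\binom Ki\le(eK/d)^d$, and the sum equals $K+1$ when $d=1$. Entropy is at most the logarithm of the support size. ∎

## A.5 PROOF OF THEOREM 3

We first record two properties of the statistics. Both hold at every grid point, whatever the true law.

Since $\sum_{l=1}^{n_1}\mathbb I(l\le n_k)=n_k$ and $g_{a,0}=\hat\Delta_a$,
$$\sum_{l=1}^{n_1}\psi_{a,l}(z)=z_b-z_a-\hat\Delta_a.\tag{13}$$
Next, let $i$ be the last index with $l\le n_i$. Summation by parts gives
$$\psi_{a,l}=\frac{g_{a,i}}{n_i}-\frac{g_{a,0}}{n_1}-\sum_{k=2}^ig_{a,k-1}\Big(\frac1{n_k}-\frac1{n_{k-1}}\Big).$$
The $n_k$ are nonincreasing and $|g_{a,k}|\le1$, so $|\psi_{a,l}|\le2/n_i$. By (3),
$$|\lambda_a\psi_{a,l}|\le\gamma.\tag{14}$$

**Validity.** Condition on the pilot. The factors of $e^{\Gamma_a}$ are independent, and they are positive by (14). Using $1+x\le e^x$ and (13),
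$$\mathbb E[e^{\Gamma_a}]\le\exp\big(\lambda_a(\mathbb E[Z_b-Z_a]-1/G)\big)\le\exp\big(\lambda_a(\mu_b-\mu_a)\big).$$
If $b$ is suboptimal, apply this with $a$ a best arm. By Markov's inequality, Step 3 returns $b$ with probability at most $e^{-L}=\delta/2$.

By Hoeffding's inequality, Step 4 errs with probability at most $\sum_t\delta/(4t^2)<\delta/2$. The algorithm is therefore valid.

**The pilot.** Fix $P$ and $\gamma$, and let $L\to\infty$. Constants may now depend on $P$, $K$ and $\gamma$.

Let $P_Z$ be the true law of $Z$. Let $\mathcal E$ be the event that $R$ and $P_Z$ are within total variation distance $L^{-1/8}$. The expected distance is at most $\sqrt{(G+1)^K/n_0}$, so
$$\mathbb P(\mathcal E^c)\le(G+1)^{K/2}L^{-1/8}=o(G^{-2}).$$

The following statements hold uniformly on $\mathcal E$. Eventually $b=1$ and Step 2 is run, and $\hat\Delta_a\to\Delta_a$ for all $a$. Averaged over $U$, the total variation distance between the laws of $B$ under $R$ and under $P$ is at most $L^{-1/8}+K/G$. Entropy on $\{0,1\}^K$ is bounded and uniformly continuous, so $h_R(A)\to h_P(A)$ for every $A$. The weights $\beta_a$ also converge. Hence $\bar h(R)\to\bar h(P)$ and $n_1=O(L)$.

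**The test succeeds.** Condition on a pilot in $\mathcal E$. Under $R$, each $\psi_{a,l}$ is a sum of martingale differences, so it has mean zero. By (3) and Theorem 2,
$$\sum_l\mathbb E_R[\psi_{a,l}^2]=\sum_k\mathbb E_R\frac{D_{a,k}^2}{n_k}\le\frac{(1-\gamma)^2\hat\Delta_a^2}{2L}.$$
Apply (8) with $\gamma$ in place of $\eta$, as (14) permits. This gives
$$\sum_l\mathbb E_R\log(1+\lambda_a\psi_{a,l})\ge-(1-\gamma)L.$$
The sum has $O(L)$ bounded terms, so replacing $R$ by $P_Z$ changes it by $o(L)$. Also $\lambda_a(\hat\Delta_a-1/G)=2L-o(L)$.

Thus $\Gamma_a$ has conditional mean at least $(1+\gamma)L-o(L)$ and conditional variance $O(L)$. By Chebyshev's inequality and a union bound over $a$, Step 3 stops with conditional probability $1-o(1)$.

**The cost.** Step 1 uses $Kn_0=o(L)$ samples. On $\mathcal E$, the conditional expected cost of Step 2 is
$$\sum_k\mathbb E_{P_Z}[n_k]=\sum_k\mathbb E_R[n_k]+o(L)\le L\Big(\frac{2CV}{(1-\gamma)^2\Delta_2^2}+\frac{4K}{\gamma\Delta_2}\Big)+o(L).$$

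In Step 4, we have $\epsilon_t\le\Delta_2/4$ for all $t$ beyond some $t_0=O(L)$. For such $t$, the probability of not having stopped is at most $2Ke^{-t\Delta_2^2/8}$. The new replications therefore have conditional expected cost $O(L)$. Completing the old ones costs at most $Kn_1$. On $\mathcal E$, Step 4 is reached with probability $o(1)$, so it contributes $o(L)$.

On $\mathcal E^c$, the check in Step 1 ensures that $n_1=O(LG^2)$ whenever Step 2 is run. This event therefore contributes $O(LG^2)\,\mathbb P(\mathcal E^c)=o(L)$. Since $L\sim\log(1/\delta)$, the theorem follows. ∎
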